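# A sharp threshold for monotone interventions against opinion displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who shields a social network from manipulation would like to add resources without withdrawing those already deployed. Damonte, Como, and Fagnani proved that the optimal protection is monotone in the budget on nonnegative networks, assuming Euclidean norms, a linear cost, and an irreducibility condition. In this paper we determine for which $\ell_p$ attacks and $\ell_q$ displacements this remains true, for $1<p\le\infty$ and $1\le q\le\infty$. When a protection level $\nu$ attenuates an input by $\nu^{-\beta}$, the answer is an explicit threshold $q^*(p,\beta)$. For $q\le q^*$, monotonicity holds on every stable nonnegative network, irreducible or not, and for every separable, convex, strictly increasing cost. For each $q>q^*$, there are averaging networks on which one source enters and leaves the protected set exponentially many times. For quadratic indices such as polarization, with $p=2$ and $\beta=1/2$, monotonicity holds for all prices and lower bounds exactly when the associated matrix is structurally balanced.

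## I. Introduction

Defenses against organized manipulation of opinion are built up gradually, and a measure already in place may be hard to undo. It therefore matters whether the best defense for a large budget extends the best defense for a small one. If it does, the planner can invest without knowing her final budget.

Linear averaging dynamics [1], [2] give a tractable setting for this question. Gaitonde, Kleinberg, and Tardos [3] introduced a game in which an attacker perturbs initial opinions and a defender makes selected perturbations more expensive. Damonte, Como, and Fagnani [4] solved such a game for Euclidean attacks and Euclidean displacement. Their key result [4, Theorem 5 and Corollary 6] is that the optimal protection is continuous and nondecreasing in the budget, so that the protected sets are nested. It assumes a nonnegative network, a linear cost, and irreducibility. They ask whether irreducibility can be removed and what happens for other indices, such as polarization.

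Related problems with random shocks and quadratic indices are solved in [5], [6] for uncorrelated shocks. According to its abstract, the recent paper [7] treats correlated shocks, including the robust problem, and parametrizes the solution for every budget. We claim no novelty for the quadratic, linear-cost case of our positive result.

In this paper the attack is bounded in $\ell_p$, the displacement is measured in $\ell_q$, and a protection $\nu_i$ multiplies input $i$ by $\nu_i^{-\beta}$. Our main contribution is the threshold
$$q^*=\min\Big\{p,\ 1+\Big(1-\frac1p\Big)+\frac1\beta\Big(1-\frac1p\Big)^2\Big\},\qquad 1<p\le\infty,\quad\beta>0. \tag{1}$$

- For $q\le q^*$, the optimal protection is nondecreasing on every stable nonnegative network and for every separable, convex, strictly increasing cost (Theorem 4). With $m$ sources, the protected set changes at most $m$ times.
- For every $q>q^*$, it can change $2^{\Omega(m)}$ times, even with unit prices and positive averaging weights (Theorem 6).
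- For $p=q=2$ and $\beta=1/2$, we allow arbitrary signs and any positive semidefinite quadratic index. Monotonicity for all prices and lower bounds is then equivalent to structural balance (Theorem 7).

The model of [4] has $p=q=2$ and $\beta=1/2$, so it lies exactly on the threshold.

In economics, monotonicity in the budget is called normality of demand; see [8] for general criteria. Our fixed point equation couples the defender's best reply with Boyd's power method for matrix norms [9]. Studying that method by contraction in logarithmic coordinates is standard [10]. The coupled map need not be order preserving, and the main step here is to show that its fixed points are ordered nonetheless. Exponentially long solution paths are known for parametric linear programs [11] and support vector machines [12]. Our examples use the familiar device of producing a sawtooth by repeated folding, as in [13]. Structural balance is due to Harary [14].

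Section II states the problem, Section III contains the results, and Section IV gives examples. Section V concludes. The longer proofs follow the references.

**Notation:** $M'$ is the transpose of $M$, $[x]$ is the diagonal matrix with diagonal $x$, $\mathbf 1$ is the all-ones vector, and $e_i$ is a standard basis vector. Inequalities are entrywise, as are products, powers, and logarithms of vectors. We set $0^0=1$.

## II. Model and problem statement

There are $n$ agents and $m$ exogenous sources. Opinions evolve as
$$x(t+1)=Ax(t)+Bu,\qquad u=[\nu]^{-\beta}\omega,$$
where the attacker chooses $\omega\in\mathbb R^m$, the defender chooses $\nu\in\mathbb R^m_{++}$, and $\beta>0$. The planner observes an output $Lx$. The following assumption holds throughout.

**Assumption 1.** The matrix $A$ has spectral radius less than one, and $R=L(I-A)^{-1}B$ is nonzero.

The equilibrium output is $Ru$. For $1<p\le\infty$ and $1\le q\le\infty$, the worst-case displacement is
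$$\phi(\nu)=\max_{\|\omega\|_p\le1}\|R[\nu]^{-\beta}\omega\|_q .$$
The cost of protection is $C(\nu)=\sum_iC_i(\nu_i)$, where each $C_i:\mathbb R_{++}\to\mathbb R$ is convex and strictly increasing. It is *linear* if $C(\nu)=\kappa'\nu$ for a vector of prices $\kappa\in\mathbb R^m_{++}$. Given lower bounds $d\in\mathbb R^m_{++}$ and a budget $c\ge C(d)$, the defender solves
$$\min_{\nu\in\mathcal Q_c}\phi(\nu),\qquad \mathcal Q_c=\{\nu\ge d:\ C(\nu)\le c\}. \tag{2}$$
The set $\mathcal Q_c$ is compact and convex.

Put $H=R'R$. We call the problem *cooperative* if $R\ge0$, or if $q=2$ and $H\ge0$.

### A. Example (displacement and polarization)

If $A,B\ge0$ and $L=I$, then $R=\sum_kA^kB\ge0$ and the problem is cooperative. With $p=q=2$, $\beta=1/2$, and unit prices, $\phi^2$ is the objective of [4]. The choice $p=\infty$ describes an attacker who can move every source within a fixed range. Larger values of $q$ give more weight to the most displaced agents.

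Polarization corresponds to $q=2$ and $L=I-\mathbf 1\mathbf 1'/n$. More generally, a positive semidefinite index $x'Qx$ corresponds to $L=Q^{1/2}$. These problems need not be cooperative.

## III. Main results

Let $r\in[1,\infty)$ and $\bar q$ be the conjugate exponents of $p$ and $q$. Define
$$\alpha=\beta r,\qquad\gamma=\frac r{1+\alpha},$$
and, for finite $q$,
$$a=(q-1)(r-1),\qquad h=(q-1)\alpha\gamma .$$
Then $q\le q^*$ if and only if $q$ is finite, $a\le1$, and $h\le1$. The same equivalence holds with strict inequalities. Let $\mathcal Z=\{R'y:\|y\|_{\bar q}\le1\}$.

**Lemma 1.** For all exponents and all $R\neq0$:

(i) the function $\phi^r$ is convex, and
$$\phi(\nu)^r=\max_{z\in\mathcal Z}\sum_i\nu_i^{-\alpha}|z_i|^r; \tag{3}$$

(ii) problem (2) has a unique solution $\nu^*(c)$, and $C(\nu^*(c))=c$;

(iii) this solution depends continuously on $(c,R,\beta,r,1/q)$.

We call $\mathcal U_c=\{i:\nu_i^*(c)>d_i\}$ the *protected set*.

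Consider now a cooperative problem with $1<q<\infty$. On $\mathbb R^m_+$, the gradient of $\|Ru\|_q^q/q$ is
$$T(u)=R'(Ru)^{q-1}.$$
This map is nonnegative, order preserving, and homogeneous of degree $q-1$. Let $\mathcal Z(\nu)$ be the set of nonnegative maximizers in (3). For $s\ge0$, define
$$N_i(s)=\operatorname*{argmin}_{\nu_i\ge d_i}\Big\{\frac{s^r}{\alpha}\nu_i^{-\alpha}+C_i(\nu_i)\Big\},$$
and write $N(\xi)=(N_i(\xi_i))_i$. For a linear cost, $N_i(s)=\max\{d_i,(s/\kappa_i^{1/r})^\gamma\}$.

**Lemma 2.** Let the problem be cooperative and $1<q<\infty$.

(i) The set $\mathcal Z(\nu)$ is nonempty. If $z=R'y\in\mathcal Z(\nu)$ with $\|y\|_{\bar q}\le1$, then $v=\nu^{-\alpha}z^{r-1}/\phi(\nu)^r$ satisfies
$$y=(Rv)^{q-1},\qquad z=T(v),\qquad \|Rv\|_q=1=\phi(\nu)\|\nu^\beta v\|_p. \tag{4}$$

(ii) If $c>C(d)$, then $\nu^*(c)=N(\lambda\bar z)$ for some $\lambda>0$ and $\bar z\ge0$ such that $\bar z^r$ is a convex combination of vectors $z^r$ with $z\in\mathcal Z(\nu^*(c))$.

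(iii) If $0<s\le\tilde s$, then $N_i(s)\le N_i(\tilde s)\le(\tilde s/s)^\gamma N_i(s)$.

Combining the replies of the two players leads to the map
$$F(\xi)=T\big(\xi^{r-1}N(\xi)^{-\alpha}\big),\qquad\xi\in\mathbb R^m_{++}.$$
Below the threshold, this map describes the whole solution path.

**Proposition 3.** Let the problem be cooperative, let $R$ have no zero column, and let $1<q<q^*$.

(i) For each $t>0$, the map $tF$ is a contraction for the distance $\|\log\xi-\log\tilde\xi\|_\infty$, with factor $\vartheta=\max\{a,h-a\}<1$. It therefore has a unique positive fixed point $\xi(t)$.

(ii) The function $\xi(t)$ is nondecreasing.

(iii) For each $c>C(d)$, there is $t>0$ with $\nu^*(c)=N(\xi(t))$. Conversely, each $N(\xi(t))$ is optimal for the budget equal to its cost.

*Proof.* (i) The map $F$ has positive values because
$$T_i(u)\ge T_i(u_ie_i)=u_i^{q-1}\|Re_i\|_q^q. \tag{5}$$
Let $\delta=\log\tilde\xi-\log\xi$. By Lemma 2(iii), passing from $\xi$ to $\tilde\xi$ changes $(q-1)\log(\xi_j^{r-1}N_j(\xi_j)^{-\alpha})$ by $\sigma_j\delta_j$, for some $\sigma_j\in[a-h,a]$. Since $T$ is order preserving and homogeneous,
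$$\min_j\sigma_j\delta_j\le\log F_i(\tilde\xi)-\log F_i(\xi)\le\max_j\sigma_j\delta_j\qquad\text{for all }i. \tag{6}$$
As $|\sigma_j|\le\vartheta$, the claim follows.

(ii) Let $t\le\tilde t$, $\xi=\xi(t)$, and $\tilde\xi=\xi(\tilde t)$. Put $\Delta=\max_i\delta_i-\min_i\delta_i$. The middle term of (6) equals $\delta_i-\log(\tilde t/t)$, so there are $j,k$ with
$$\Delta\le\sigma_j\delta_j-\sigma_k\delta_k. \tag{7}$$
Suppose that $\delta$ has both a positive and a negative entry, so that $\Delta>\|\delta\|_\infty$.

- If $\delta_j\delta_k<0$, the right side of (7) is at most $\vartheta(|\delta_j|+|\delta_k|)\le\vartheta\Delta$.
- If $\delta_j\delta_k\ge0$, it equals $\sigma_j|\delta_j|-\sigma_k|\delta_k|$ up to sign. Both products lie between $\min\{a-h,0\}\|\delta\|_\infty$ and $a\|\delta\|_\infty$. The right side of (7) is thus at most $\max\{a,h\}\|\delta\|_\infty$.

Both bounds are smaller than $\Delta$, a contradiction. Hence $\delta\ge0$ or $\delta\le0$. If $\delta\le0$, then (6) gives $\min_i\delta_i\ge a\min_i\delta_i$, which forces $\delta=0$.

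(iii) We first show that every $z\in\mathcal Z(\nu)$ is positive. Suppose $z_i=0$. Then $v_i=0$ by (4) and (5), so $r>1$ and $p<\infty$. Integrating (5) along $v+se_i$ and using (4), we obtain
$$1+\varepsilon^q\|Re_i\|_q^q\le\|R(v+\varepsilon e_i)\|_q^q\le\phi(\nu)^q\|\nu^\beta(v+\varepsilon e_i)\|_p^q=1+O(\varepsilon^p).$$
This is impossible for small $\varepsilon>0$, since $q<p$.

For two elements $z,\tilde z$ of $\mathcal Z(\nu)$, relation (4) and the argument for (6) give $\|\log\tilde z-\log z\|_\infty\le a\|\log\tilde z-\log z\|_\infty$. Thus $\mathcal Z(\nu)$ is a single point.

By Lemma 2(ii), $\nu^*(c)=N(\lambda z)$, where $\mathcal Z(\nu^*(c))=\{z\}$. By (4), $\lambda z$ is a fixed point of $tF$ for $t=\lambda^{1-a}\phi(\nu^*(c))^{-r(q-1)}$.

For the converse, let $c=C(N(\xi(t)))$. The case $c=C(d)$ is trivial. Otherwise, (ii) and Lemma 2(iii) show that $\nu^*(c)$ and $N(\xi(t))$ are comparable. They have the same cost, so they coincide. ∎

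Below the threshold one can therefore compute $\nu^*(c)$ by iterating $tF$ and bisecting on $t$. The positive half of our main result follows.

**Theorem 4.** Let the problem be cooperative and $1\le q\le q^*$. For every $d\in\mathbb R^m_{++}$ and every separable, convex, strictly increasing cost, $\nu^*(c)$ is continuous and entrywise nondecreasing in $c$.

*Proof.* Continuity is Lemma 1(iii). By Lemma 1(ii), a source with a zero column stays at its lower bound, so such sources can be discarded. If $1<q<q^*$, Proposition 3 shows that any two optimal protections are comparable. The one with the larger cost is then the larger.

If $q=q^*$, decrease $\beta$ slightly, and decrease $r$ slightly as well if $r>1$. This makes $a<1$ and $h<1$, and Lemma 1(iii) carries monotonicity to the limit. The case $q=1$ follows in the same way by letting $q\downarrow1$. ∎

**Corollary 5.** Under the hypotheses of Theorem 4, there are thresholds $c^1,\dots,c^m\in[C(d),\infty]$ such that $\mathcal U_c=\{i:c>c^i\}$. In particular, the protected set changes at most $m$ times.

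Indeed, take $c^i=\inf\{c:\nu_i^*(c)>d_i\}$. Above the threshold, this linear bound gives way to an exponential one.

**Theorem 6.** Let $1<p\le\infty$, $\beta>0$, $q^*<q\le\infty$, and let $K\ge1$ be an integer. There is a problem with at most $2K+2$ agents and $3K+3$ sources such that:

(i) $A=0$, $L=I$, $B$ is positive and row stochastic, and $C(\nu)=\mathbf 1'\nu$;

(ii) for some source $j$ and budgets $c_0<c_1<\dots<c_{2^K}$, we have $j\in\mathcal U_{c_k}$ if and only if $k$ is even.

These networks satisfy both standing assumptions of [4]. The choice $A=0$ is inessential. For any stochastic $P$ and small $\varepsilon>0$, the pair $(\varepsilon P,(I-\varepsilon P)B)$ is an averaging model with the same $R$.

We finally return to the exponents of [4] and drop all sign conditions. The matrix $H$ is *structurally balanced* if $[s]H[s]\ge0$ for some $s\in\{-1,1\}^m$. By Harary's theorem [14], this holds exactly when no cycle in the graph of its off-diagonal entries has a negative product.

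**Theorem 7.** Let $p=q=2$ and $\beta=1/2$, and let $R\ne0$ be any real matrix. The following are equivalent:

(a) $H=R'R$ is structurally balanced;

(b) $\nu^*(c)$ is nondecreasing for every $d\in\mathbb R^m_{++}$ and every separable, convex, strictly increasing cost;

(c) $\mathcal U_c$ is nondecreasing under inclusion for every $d\in\mathbb R^m_{++}$ and every linear cost.

## IV. Examples

In all examples, $\beta=1/2$.

**Example 1.** The threshold is $q^*=p$ for $p\le2$ and $q^*=4-5/p+2/p^2$ for $p\ge2$. If attack and displacement use the same norm, monotonicity thus holds on all nonnegative networks exactly when $p\le2$. For $p=\infty$, it holds on all of them exactly when $q\le4$.

**Example 2.** The value $4$ already appears with two agents and three sources. Take $p=\infty$ and finite $q>1$. Apply Lemma 9 below with $G=2$, $\theta_{21}=0$, $\theta_{22}=1$, and $\delta_2$ small. In the limit described there,
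$$\nu_2^*=(\nu_1^*)^{(4-q)/3}.$$
Protecting source 1 reduces the displacement of the agent on whom source 2 acts. When $q>4$, this lowers the marginal harm of source 2 so fast that resources are withdrawn from it.

**Example 3.** Split $n$ agents into $k\ge2$ equal communities, each with at least two members. Let $\Pi$ average within communities, let $J=\mathbf 1\mathbf 1'/n$, and let $P=\zeta\Pi+(1-\zeta)J$ with $0\le\zeta\le1$. Consider polarization in the Friedkin–Johnsen model $A=P/2$, $B=I/2$, with $p=2$. Then
$$H=(2-\zeta)^{-2}(\Pi-J)+\tfrac14(I-\Pi).$$
Entries between different communities are negative. Off-diagonal entries within a community have the sign of $(k-1)(2-\zeta)^{-2}-k/4$.

If $k=2$ and $\zeta\ge2-\sqrt2$, then $H$ is balanced and the optimal protection is always monotone. In all other cases, $H$ contains a negative triangle. For suitable prices and lower bounds, some source then loses its protection as the budget grows.

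## V. Conclusion

For $p>1$, the threshold (1) separates the norms for which protected sets on nonnegative networks are always nested from those for which they can change exponentially often. Irreducibility is not needed. For quadratic indices with the exponents of [4], structural balance is the exact condition for monotonicity under all prices and lower bounds.

Our counterexamples use weights and lower bounds of very different magnitudes. It remains open how much larger the monotone range becomes when these ratios are bounded.

## A. Proofs

We repeatedly use one elementary fact. If continuous functions converge uniformly on a compact set to a function with a unique minimizer, then their minimizers converge to it.

**Proof of Lemma 1.** (i) By duality of norms, $\phi(\nu)=\max_{\|y\|_{\bar q}\le1}\|[\nu]^{-\beta}R'y\|_r$, which is (3). Thus $\phi^r$ is convex both in $\nu$ and in the vector $\nu^{-\alpha}$.

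(ii) A minimizer exists by compactness. Since $\phi>0$ and $\phi(t\nu)=t^{-\beta}\phi(\nu)$, every minimizer exhausts the budget. Suppose $\nu\ne\tilde\nu$ are minimizers, and let
$$\hat\nu=\big((\nu^{-\alpha}+\tilde\nu^{-\alpha})/2\big)^{-1/\alpha}.$$
Then $d\le\hat\nu\le(\nu+\tilde\nu)/2$, and the second inequality is strict in some entry. So $C(\hat\nu)<c$. Yet $\hat\nu$ is optimal by convexity in $\nu^{-\alpha}$, a contradiction.

(iii) Formula (3) is jointly continuous in $\nu$ and the parameters. The compact set $\mathcal Q_c$ varies continuously with $c$; for lower semicontinuity, contract its points toward $d$ and use convexity of $C$. Berge's maximum theorem and uniqueness give the claim. ∎

**Proof of Lemma 2.** (i) Write $\phi=\phi(\nu)$. In a cooperative problem, replacing $u$ by $|u|$ does not decrease $\|Ru\|_q$. Hence some optimal attack produces an input $u\ge0$. The vector $z=T(u/\phi)$ is a nonnegative element of $\mathcal Z$ with $z'u=\phi$. By Hölder's inequality, it attains the maximum in (3).

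Now let $z=R'y\in\mathcal Z(\nu)$ be arbitrary. The vector $\nu^\beta v=(\nu^{-\beta}z)^{r-1}/\phi^r$ has $p$-norm $1/\phi$, so $\|Rv\|_q\le1$. On the other hand, $y'Rv=z'v=1$. The equality case of Hölder's inequality gives (4).

(ii) Let $\mathcal W$ be the convex hull of $\{z^r:z\in\mathcal Z,\ z\ge0\}$. By (i), $\phi(\nu)^r=\max_{w\in\mathcal W}w'\nu^{-\alpha}$. The function $w'\nu^{-\alpha}$ is convex in $\nu$ and linear in $w$, so it has a saddle point $(\nu^*(c),w)$ on the compact convex set $\mathcal Q_c\times\mathcal W$. Being a maximizer, $w$ is a convex combination of vectors $z^r$ with $z\in\mathcal Z(\nu^*(c))$.

Since $C(d)<c$, Slater's condition gives $\mu\ge0$ such that $\nu^*(c)$ minimizes $w'\nu^{-\alpha}/\alpha+\mu C(\nu)$ over $\nu\ge d$. As $w\ne0$, no minimizer would exist if $\mu=0$. Take $\lambda=\mu^{-1/r}$ and $\bar z=w^{1/r}$.

(iii) The number $g(s)=s^rN_i(s)^{-1-\alpha}$ is a subgradient at $N_i(s)$ of the restriction of $C_i$ to $[d_i,\infty)$. If $N_i(\tilde s)<N_i(s)$, then $g(\tilde s)>g(s)$, contradicting monotonicity of subgradients. If $N_i(\tilde s)>N_i(s)$, that monotonicity gives $g(\tilde s)\ge g(s)$, which is the upper bound. ∎

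Two more lemmas prepare the counterexamples.

**Lemma 8.** Let the cost be linear.

(i) Let $c_0<\dots<c_l$ with $l\ge1$. Suppose that $\nu_j^*(c_k)>D$ for even $k$ and $\nu_j^*(c_k)<D$ for odd $k$. After $d_j$ is raised to $D$, we have $j\in\mathcal U_{c_k}$ exactly for even $k$.

(ii) Append any columns to $R$, each with price $1$ and lower bound $D$, and increase the budget by $D$ per column. As $D\to\infty$, the original coordinates of the new optimum converge to the original optimum.

*Proof.* (i) For even $k$, the old optimum remains feasible and hence optimal. In particular, the new problem is feasible for all $c\ge c_0$. For odd $k$, a new optimum with $\nu_j>D$ would be a local minimizer of the old problem. By convexity and uniqueness it would be the old optimum, which has $\nu_j<D$.

(ii) In the variables $\nu-d$, the feasible set does not depend on $D$. The objective converges uniformly to the original one, which does not involve the new variables. By Lemma 1(ii), the limit problem has a unique minimizer. ∎

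Let $1<q<\infty$. A *circuit* with $G$ gates consists of thresholds $\delta_k>0$ and weights $\theta_{kj}\ge0$, for $1\le j\le k\le G$, with $\sum_j\theta_{kj}>0$, $\theta_{11}=1$, and $\delta_1=1/2$. On input $S\in[1,2]$, it computes
$$W_1=S,\qquad w_k=\sum_{j\le k}\theta_{kj}W_j,\qquad W_{k+1}=S^{1-a}w_k^a\max\{\delta_k,w_k\}^{-h}. \tag{8}$$
The next lemma shows that optimal protections can simulate any circuit.

**Lemma 9.** For each circuit there is a family of problems, indexed by $\eta\in(0,1)$, with nonnegative $R$, agents $1,\dots,G$, sources $0,\dots,G$, linear costs, and strictly increasing budget functions $c_\eta(S)$, such that
$$\lim_{\eta\to0}\nu_k^*(c_\eta(S))=\max\{\delta_k,w_k\}^\gamma,\qquad 1\le k\le G,\quad S\in[1,2].$$

*Proof.* We use positive scales $Y_1=1,Z_1,Y_2,Z_2,\dots,Y_G,Z_G$. Set
$$R_{10}=1,\qquad R_{jk}=\frac{Z_k\theta_{kj}}{Y_j}\ \ (1\le j\le k),\qquad R_{k+1,k}=Y_{k+1}^{1/(q-1)}Z_k^{1-r}\ \ (1\le k<G),$$
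and let the other entries vanish. Set $d_0=1$ and $\kappa_0=3^r$. For $k\ge1$, set $d_k=\delta_k^\gamma$ and $\kappa_k=Z_k^r$. The budget is
$$c_\eta(S)=C(d)+\kappa_1(S^\gamma-d_1)>C(d).$$
Let $E_k=1+\sum_{j\le k}\theta_{kj}/Y_j$. Choose the scales in the order listed, each so small that
$$d_k^{-\alpha}(Z_kE_k)^r\le\eta\min_{j\le k}Y_j^{1/(q-1)},\qquad R_{k+1,k}\le\eta Z_k,\qquad\kappa_k\le\eta\kappa_1\ \ (k\ge2). \tag{9}$$
In particular, $\kappa_1=O(\eta)$.

Fix $S$, and write $\nu=\nu^*(c_\eta(S))$ and $\phi=\phi(\nu)$. Take any $z=R'y\in\mathcal Z(\nu)$ with $\|y\|_{\bar q}\le1$. By (4), $0\le y\le\mathbf 1$. Put $\hat y_j=y_j/Y_j$ and $\hat z_k=z_k/Z_k$ for $j,k\ge1$. All estimates below are uniform in the choice of $z$. Bounds and limits for $z$ therefore also hold for the vector $\bar z$ of Lemma 2(ii).

We have $z_k\le Z_kE_k$, and $R_{jk}\le Z_kE_k$ for $j\le k$. So (9) gives $\nu_k^{-\alpha}z_k^r\le\eta$ and $R_{jk}\nu_k^{-\alpha}z_k^{r-1}\le\eta Y_j^{1/(q-1)}$ for $1\le j\le k$. Formula (3), the identity $z=R'y$, and (4) then yield
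$$\phi^r=\nu_0^{-\alpha}y_1^r+O(\eta),\qquad \hat z_k=\sum_{j\le k}\theta_{kj}\hat y_j+O(\eta),\qquad \phi^r\hat y_{k+1}^{1/(q-1)}=\nu_k^{-\alpha}\hat z_k^{r-1}+O(\eta). \tag{10}$$

The budget constraint gives $\nu_0\to1$ and $\nu_1\le S^\gamma$. Attacking source $0$ alone gives $\phi^r\ge\nu_0^{-\alpha}$. Hence $\phi$, $y_1$, and $\hat z_1$ all tend to $1$. Since $\nu_k\ge d_k$, induction in (10) shows that all $\hat y_k$ and $\hat z_k$ remain bounded.

Lemma 2(ii) now reads
$$\nu_0=\max\{1,\lambda\bar z_0/3\}^\gamma,\qquad\nu_k=\max\{\delta_k,\lambda\bar z_k/Z_k\}^\gamma\quad(k\ge1). \tag{11}$$
The case $k=1$ gives $\limsup\lambda\le S\le2$. Thus all $\nu_k$ remain bounded, and $\nu_0=1$ for small $\eta$ because $\bar z_0\le1$. The budget is exhausted and $\kappa_k\le\eta\kappa_1$ for $k\ge2$, so $\nu_1\to S^\gamma>d_1$. By (11), $\lambda\to S$.

We finish by induction, starting from $\hat y_1\to1=W_1/S$. If $\hat y_j\to W_j/S$ for $j\le k$, then (10) and (11) give $\hat z_k\to w_k/S$ and $\nu_k\to\max\{\delta_k,w_k\}^\gamma$. For $k<G$, they also give
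$$\hat y_{k+1}\to\max\{\delta_k,w_k\}^{-h}(w_k/S)^a=W_{k+1}/S.\qquad∎$$

**Proof of Theorem 6.** On $[0,1]$, define $\psi_0(\tau)=\tau$ and $\psi_j=|2\psi_{j-1}-1|$. These functions take values in $[0,1]$. At $\tau_k=k/2^K$, the function $\psi_K$ equals $1$ for even $k$ and $0$ for odd $k$.

We first construct a problem that satisfies the hypothesis of Lemma 8(i) with $l=2^K$. It will have $R\ge0$, a linear cost, at most $2K+2$ agents, and at most $3K+2$ sources.

*Case 1: $q\le p$ and $q<\infty$.* Here $h>1\ge a$. Let $S=1+\varepsilon\tau$ with $\tau\in[0,1]$. We build a circuit gate by gate, with weights depending on $\varepsilon$ but not on $\tau$. Call a function $f(\tau)$ *available* if a nonnegative combination of the signals $W_j$ built so far equals
$$1+\varepsilon\mu f(\tau)+O(\varepsilon^2)$$
uniformly in $\tau$, for a constant $\mu>0$. Positive multiples of an available function are available, by changing $\mu$. So are sums of available functions, by taking convex combinations. Adding a constant also preserves availability, by rescaling the weights.

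Since $W_1=S$ and $W_2=S^{1-h}$ with $h>1$, both $\tau$ and $-\tau$ are available after the first gate. We may therefore add any affine function of $\tau$ to an available function.

Feed an available $f$ into a new gate. For small $\varepsilon$, (8) shows that the thresholds $1/2$ and $1$ make available, respectively,
$$(1-a)\tau+\mu(a-h)f\qquad\text{and}\qquad(1-a)\tau+\mu(a-h/2)f-\mu(h/2)|f|.$$
As $h>a$, the first kind of gate makes $-f$ available. If both $f$ and $-f$ are available, the second kind makes $1-2|f|$ available.

The functions $f_j=1-2\psi_j$ satisfy $f_{j+1}=1-2|f_j|$, and $\pm f_0$ are available after one gate. Hence $\pm f_K$ are available after $2K+1$ gates. Feed $-f_K$ into a last gate $G=2K+2$ with threshold $1/2$. Then
$$w_G=1+\varepsilon\mu(2\psi_K(\tau)-1)+O(\varepsilon^2).$$
Fix $\varepsilon$ small, and then $\eta$ small in Lemma 9. At the budgets $c_k=c_\eta(1+\varepsilon\tau_k)$, we get $\nu_G^*>1$ for even $k$ and $\nu_G^*<1$ for odd $k$. The number of sources is $2K+3\le3K+2$.

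*Case 2: $q>p$ or $q=\infty$.* For $w=(w_1,\dots,w_{K+1})$, abbreviate $w_0=\mathbf 1'w-K$ and set
$$V(w)=\max\Big\{0,\max_{1\le j\le K}\big(|2w_{j-1}-1|-w_j\big)\Big\},\qquad g(w)=\sum_{j=1}^K5^{-j}w_j+V(w)-\Lambda w_0 .$$
For large $\Lambda$, we can write $g(w)=\max_{1\le l\le2K+1}(b_l-\sum_iP_{li}w_i)$ with all $P_{li}>0$.

Let $\tau\in[0,1]$. Every minimizer of $g$ on $X_\tau=\{w\ge0:\mathbf 1'w\le K+\tau\}$ has $w_0=\tau$. For a point with $w_0=\tau$, put $\Delta_j=w_j-\psi_j(\tau)$ for $0\le j\le K$. Then $\Delta_0=0$ and $\Delta_j\ge-2|\Delta_{j-1}|-V(w)$, so $\Delta_j\ge|\Delta_j|-4|\Delta_{j-1}|-2V(w)$. Summing gives
$$\sum_{j=1}^K5^{-j}\Delta_j+V(w)\ge\frac15\sum_{j=1}^K5^{-j}|\Delta_j|.$$
The point with all $\Delta_j=0$ lies in $X_\tau$ and has $V=0$. It is therefore the unique minimizer, and it has $w_K=\psi_K(\tau)$.

Put $\nu=\mathbf 1+\varepsilon w$, $\tilde P=P/(\alpha\varepsilon)$, and $\tilde b=b-\tilde P\mathbf 1$. As $\varepsilon\to0$,
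$$g_\varepsilon(w)=\max_l\Big(\tilde b_l+\sum_i\tilde P_{li}\nu_i^{-\alpha}\Big)$$
converges to $g(w)$ uniformly on $X_1$.

Take $2K+1$ agents and a small $\eta>0$. Give agent $l$ a private source with weight $(1+\eta\tilde b_l)^{1/r}$ and price $\eta^{-2}$. Add $K+1$ shared sources with weights $R_{li}=(\eta\tilde P_{li})^{1/r}$, price $1$, and protections $\nu_i$. All lower bounds equal $1$, and the budget is $C(d)+\varepsilon(K+\tau)$.

On the feasible set, $w$ ranges over $X_\tau$ and the private protections are $1+O(\eta^2)$. For fixed $\varepsilon$, formula (3) gives
$$\phi^r=\max_{y\ge0,\ \|y\|_{\bar q}\le1}\big\{\|y\|_r^r+\eta\,\Gamma(y,\nu)\big\}+O(\eta^2),$$
where
$$\Gamma(y,\nu)=\sum_l\tilde b_ly_l^r+\sum_i\nu_i^{-\alpha}\Big(\sum_l\tilde P_{li}^{1/r}y_l\Big)^r.$$
If $q>p$, then $r>\bar q$, so $\|y\|_r\le1$ with equality only at the vectors $e_l$. Every maximizer has $\|y\|_r^r\ge1-O(\eta)$ and thus approaches these vectors, uniformly in $w$. If $q=\infty$, the expression in braces is convex in $y$ for small $\eta$, and its maximum is attained at some $e_l$. In both cases, uniformly on the feasible set,
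$$(\phi^r-1)/\eta\to\max_l\Gamma(e_l,\nu)=g_\varepsilon(w)\qquad\text{as }\eta\to0 .$$
Choose $\varepsilon$ and then $\eta$ so small that the optimal $w_K$ is within $1/3$ of $\psi_K(\tau_k)$ at each $\tau_k$. The protection of shared source $K$ is then above $1+\varepsilon/2$ for even $k$ and below it for odd $k$.

*Normalization.* Replacing $(\nu,d,R)$ by $([\kappa]\nu,[\kappa]d,R[\kappa]^\beta)$ gives an equivalent problem with unit prices. By Lemma 1(iii), we can perturb $R$ to a positive matrix while preserving the finitely many strict inequalities just obtained. Multiplying $R$ by a small constant leaves the optimizer unchanged and makes all row sums less than one.

Append the column $\mathbf 1-R\mathbf 1$ with a large lower bound. By Lemma 8(ii), the strict inequalities persist. Finally, apply Lemma 8(i) and take $B$ to be the resulting matrix. ∎

**Proof of Theorem 7.** Replacing $R$ by $R[s]$ does not change $\phi$. Since $q^*=2$, Theorem 4 shows that (a) implies (b). Clearly (b) implies (c).

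Suppose that (a) fails, and take a shortest cycle with negative product. It has no chord, since a chord would split it into two shorter cycles, one of them negative. By Lemma 8(ii) and then Lemma 8(i), it suffices to restrict $H$ to this cycle and find a protection level that strictly decreases between two budgets.

Label the cycle $0,1,\dots,k$, where $k\ge2$. Change signs so that $H_{i,i+1}>0$ for $0\le i<k$. Then $H_{0k}<0$.

The value $\rho=\phi(\nu)^2$ is the largest eigenvalue of $Hv=\rho[\nu]v$. When it is simple, $\partial\rho/\partial\nu_i=-\rho v_i^2/(v'[\nu]v)$. In that case, by convexity and the Karush–Kuhn–Tucker conditions, a vector $\nu\ge d$ of cost $c>C(d)$ is optimal exactly when $v$ can be scaled so that
$$v_i^2\le\kappa_i\ \text{ for all }i,\qquad v_i^2=\kappa_i\ \text{ whenever }\nu_i>d_i. \tag{12}$$

First omit source $0$. The submatrix $H^\circ$ on $1,\dots,k$ is nonnegative and irreducible. Choose $v^1\in\mathbb R^k_{++}$ with $H_{01}v_1^1+H_{0k}v_k^1=0$, and obtain $v^0$ by halving its last entry. For $l=0,1$, put
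$$\rho_l=\frac{(H^\circ v^l)_k}{v_k^l},\qquad\nu_i^l=\frac{(H^\circ v^l)_i}{\rho_lv_i^l}.$$
Then $\nu^l_k=1$, and $\rho_0>\rho_1$ because $H_{k,k-1}>0$. Set $\kappa_i=(v_i^1)^2$ and $d_k=1$, and choose $0<d_i<\min\{\nu_i^0,\nu_i^1\}$ for $1\le i<k$.

By the Perron–Frobenius theorem, $\rho_l$ is the largest eigenvalue at $\nu^l$ and is simple. Condition (12) holds, so $\nu^l$ is optimal for the budget $c_l=\kappa'\nu^l$. Since $\rho_0>\rho_1$, we have $c_0<c_1$.

Now restore source $0$, with $\kappa_0=\varepsilon^2$ and $d_0=\varepsilon^{-1/2}$. Keep the budgets $c_l$, which exceed $C(d)$ for small $\varepsilon$. As $\varepsilon\to0$, the compulsory cost $\kappa_0d_0$ vanishes, and so does the effect of source $0$ on $\phi$, uniformly. By Lemma 1, coordinates $1,\dots,k$ of $\nu=\nu^*(c_l)$ converge to $\nu^l$.

The matrix $[\nu]^{-1/2}H[\nu]^{-1/2}$ therefore converges to $[\nu^l]^{-1/2}H^\circ[\nu^l]^{-1/2}$, bordered by a zero row and column. Its largest eigenvalue $\rho$ is eventually simple and tends to $\rho_l$. Scale the corresponding $v$ as in (12), with $v_1>0$. Source $1$ is protected for small $\varepsilon$, so $v_1=v_1^l$. It follows that $v_i\to v_i^l$ for $1\le i\le k$.

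Row $0$ of the eigenvalue equation is
$$(\rho\nu_0-H_{00})v_0=H_{01}v_1+H_{0k}v_k.$$
Here $\rho\nu_0\ge H_{00}$. By (12), $|v_0|\le\varepsilon$, with equality if $\nu_0>d_0$. Hence
$$\nu_0^*(c_l)=\max\Big\{\varepsilon^{-1/2},\ \frac{H_{00}+|H_{01}v_1+H_{0k}v_k|/\varepsilon}{\rho}\Big\},$$
and so
$$\varepsilon\,\nu_0^*(c_l)\to|H_{01}v_1^l+H_{0k}v_k^l|/\rho_l .$$
This limit is positive for $l=0$ and zero for $l=1$. Thus $\nu_0^*(c_0)>\nu_0^*(c_1)$ for small $\varepsilon$, and (c) fails. ∎
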